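# The Price of Tree Shaped Priors in Nonparametric Graph Scans

Claude

*Autonomous unpublished manuscript*

**Abstract**—A nonparametric graph scan decomposes into subproblems indexed by a significance level and a budget of normal vertices. The method of tree shaped priors solves all of them on a few spanning trees. We ask how much is lost when the trees are chosen as well as possible, with the p-values in hand. For $C$ trees in a connected graph with $n$ vertices and treewidth at most $w$, the worst-case approximation factor over all subproblems is $\min\{w,n^{1/(2C+2)}\}$, up to polylogarithmic factors in $n$. The lower bound holds on planar graphs of maximum degree four with $C+1$ significance levels, whereas $C$ levels always admit the factor 8. Trees meeting the bound in $n$, up to logarithms, can be computed in expected polynomial time. We also study the Berk-Jones and squared Higher Criticism scores. For fixed $C$, if the same trees must serve every cutoff on the significance level, the worst-case loss in score lies between $\Omega(n^{1/(C+3)})$ and $n^{1/(C+1)}$.

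**Index Terms**—Nonparametric graph scan statistic, tree prior, budgeted Steiner tree, treewidth.

## 1 Introduction

Anomalies in a network often occupy connected sets of vertices. Consider a map of counties, each with a p-value measuring its excess of disease cases. At a lenient significance level, we may see an unbroken chain of affected counties along a river. At a strict level, we may see another chain along a highway, interrupted by unaffected counties. If the highway crosses the river many times, a spanning tree cannot contain both chains.

Non-Parametric Graph Scan (NPGS) statistics [2] examine all such levels. Wu et al. [1] decompose the scan into *$K$-budget subproblems*: for a level $\alpha$ and an integer $K$, find a connected set with the most abnormal vertices among those with at most $K$ normal vertices. Their Algorithm 1 chooses $C$ trees, five by default, and then solves every subproblem on these trees. Its guarantee is relative to the trees. The loss relative to the graph is examined by simulation, and tree decompositions are proposed as a future way to measure it.

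This paper considers the following question: *how well can the best $C$ spanning trees approximate all the subproblems at once?* The answer limits every rule for choosing the trees, regardless of its running time.

**Related Work.** Earlier results fall into three groups. 1) **Scan algorithms.** Spanning tree heuristics are used in [1], [3]. A single subproblem has an $O(\log n)$-approximation [4]. Calibrated scans [5] require a related table of optima, for all levels and sizes. 2) **Simultaneous approximation.** Doubling serves many quotas or budgets with one solution [6], [7], and Theorem 1 adapts this idea. Constant factors are also known for the total cost of Steiner trees on nested terminal sets [8], and for all concave costs in single-sink network design [9]. Ramsey spanning trees [10] trade the number of trees against distortion of distances. To our knowledge, no earlier bound covers varying levels and budgets together. 3) **Disjoint selection.** Reed and Wood [11] select disjoint paths at random from families with sparse intersection graphs. Lemma 4 builds on this idea, in a setting where every two candidates from different families may intersect and must be pruned.

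Our contributions are as follows:

- **Priors with guarantees relative to the graph.** There are $C$ trees that approximate all subproblems within $O(\min\{w,n^{1/(2C+2)}\}\log^4 n)$ (Theorem 2). With at most $C$ levels, the factor is 8 (Theorem 1).
- **Matching lower bounds.** Both terms of the minimum are necessary up to logarithms, already on planar graphs with $C+1$ levels (Theorem 3). Thus, up to logarithms, one tree loses $n^{1/4}$ in the worst case and five trees lose $n^{1/12}$.
- **Bounds for the standard scores.** For any fixed number of trees that must serve all cutoffs, the Berk-Jones and Higher Criticism scores also suffer a polynomial worst-case loss (Theorem 4).

Section 2 defines the loss. Section 3 constructs the priors, Section 4 gives the lower bounds, and Section 5 concludes.

## 2 Nonparametric Graph Scans and Tree Priors

Let $G=(V,E)$ be a connected graph with $n\ge2$ vertices and p-values $p:V\to(0,1]$. Fix $\alpha_{max}\in(0,1)$. A vertex $v$ is *abnormal* at level $\alpha$ if $p(v)\le\alpha$, and *normal* otherwise. For $S\subseteq V$, let $N(S)=|S|$ and let $N_\alpha(S)$ count its abnormal vertices. The *levels of the instance* are its distinct p-values in $(0,\alpha_{max}]$.

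For a spanning subgraph $H$, the value of the $K$-budget subproblem is

$$f_H(\alpha,K)=\max\{N_\alpha(S): S\text{ is connected in }H,\ N(S)-N_\alpha(S)\le K\}.\tag{1}$$

The empty set is allowed. This function is nondecreasing in both arguments. The *loss* of spanning trees $T_1,\dots,T_C$ is the least $\lambda\ge1$ such that

$$\max_c f_{T_c}(\alpha,K)\ge f_G(\alpha,K)/\lambda\quad\text{for all }\alpha\le\alpha_{max}\text{ and integers }K\ge0.\tag{2}$$

The trees may depend on $p$. The *price* $\Lambda_C(n,w)$ is the maximum, over instances with at most $n$ vertices and treewidth at most $w$, of the smallest loss of $C$ trees.

We recall that a tree decomposition assigns a bag of vertices to each node of a tree. Every edge lies in a bag, and the bags containing a given vertex form a nonempty subtree. The treewidth is the smallest possible maximum bag size, minus one.

Writing $N_\alpha=N_\alpha(S)$ and $N=N(S)$, the Berk-Jones (BJ) and squared Higher Criticism (HC) scores are

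$$\varphi_{BJ}=N\,\mathrm{KL}(N_\alpha/N,\alpha),\qquad \varphi_{HC}^2=\frac{(N_\alpha-\alpha N)^2}{N\alpha(1-\alpha)},\tag{3}$$

where KL is the binary Kullback-Leibler divergence. We use their one-sided forms, which are zero when $N_\alpha\le\alpha N$.

## 3 Methodology

We first reduce (2) to $O(\log^2n)$ requirements. We then meet them in two ways: by separating their solutions, and by letting one solution pass through another.

### 3.1 Problem Reformulation

The first two lemmas are versions of standard tree operations.

**Lemma 1 (Trimming).** *Fix a level and integers $k,K\ge1$. A connected set with $a$ abnormal vertices and at most $k$ normal vertices has a connected subset with at least $a/\lceil 2k/K\rceil$ abnormal vertices and at most $K$ normal vertices.*

*Proof.* Assume that the set has a normal vertex. Link two of its normal vertices if they are adjacent, or are both adjacent to one component of its abnormal part. The link graph is connected, so it has a spanning walk with at most $2k-1$ entries. Cut the walk into at most $\lceil2k/K\rceil$ blocks of at most $K$ consecutive entries. Each block, together with its adjacent abnormal components, is connected. These sets cover the original set, so one of them suffices. □

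**Lemma 2 (Stacking).** *Let $F$ be a forest in $G$, let $S_1,\dots,S_r$ be connected in $G$, and put $W_i=V(F)\cup S_1\cup\dots\cup S_i$. There is a spanning tree $T\supseteq F$ such that each $S_i$ lies in one component of $T[W_i]$.*

*Proof.* Extend $F$ successively to maximal forests of $G[W_1],\dots,G[W_r]$ and $G$. □

**Theorem 1 (Few Levels).** *An instance with at most $C$ levels has $C$ spanning trees of loss at most 8.*

*Proof.* We build one tree for each level $\alpha$ by stacking optimal sets for the budgets $0,1,2,4,\dots$, in that order. Budget 0 is solved exactly. For $1\le K\le n$, choose $2^j\in[K,2K)$. The set for budget $2^j$ has at least $f_G(\alpha,K)$ abnormal vertices. It lies in a subtree with at most $2^{j+1}-1\le4K$ normal vertices. Lemma 1 gives the factor 8. Budgets above $n$ are equivalent to $n$. □

For arbitrarily many levels, put $\ell=\lceil\log_2n\rceil+2$ and $\mathcal K=\{0,1,2,4,\dots,2^{\ell-2}\}$. For each level $\alpha$ and each $K\in\mathcal K$, fix a feasible set $S_\alpha^K$ with

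$$N_\alpha(S_\alpha^K)\ge f_G(\alpha,K)/\gamma.$$

We take $\gamma=1$ for existence statements.

For $K,a\in\mathcal K$ with $a\ge1$, let $\alpha$ be the least level with $N_\alpha(S_\alpha^K)\ge a$, if there is one. We call $(\alpha,K,a)$ a *demand* and $S_\alpha^K$ its *witness*. There are at most $\ell^2$ demands. A tree $T$ *serves* the demand within a factor $\mu$ if $f_T(\alpha,K)\ge a/\mu$.

**Lemma 3.** *If each demand is served within $\mu$ by some tree of a family, then the family has loss at most $8\gamma\mu$.*

*Proof.* It suffices to consider a level $\alpha$ of the instance and $K\le n$. Let $K'$ be the least member of $\mathcal K$ that is at least $K$, so $K'\le2K$. Let $a$ be the largest power of two not exceeding $N_\alpha(S_\alpha^{K'})$. Then $a\ge f_G(\alpha,K)/(2\gamma)$.

There is a demand $(\alpha',K',a)$ with $\alpha'\le\alpha$. Hence some tree satisfies $f_T(\alpha,K')\ge a/\mu$. If $K=0$, we are done. Otherwise Lemma 1, applied in $T$, gives $f_T(\alpha,K)\ge a/(4\mu)$. □

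### 3.2 Separating Overlapping Anomalies

The next lemma is the main tool. Its loss is linear in the treewidth, but grows only as the square root of the number of exceptional vertices.

**Lemma 4 (Separation).** *Let $H$ have at most $n$ vertices, and let $Z\subseteq V(H)$. Suppose that $H-Z$ has a tree decomposition with bags of size at most $d$, where $d\ge1$. Let $R_1,\dots,R_r$ be trees in $H$, where $R_i$ has its own set of $a_i\ge1$ marked vertices. Let $t$ be an integer with*

$$t\ge12r^2d,\qquad t^2\ge8r^2d|Z|.\tag{4}$$

*Then there are subtrees $P_i\subseteq R_i$ whose union is a forest, such that $P_i$ has at least $a_i/(20t)$ marked vertices and at most $1+n/t$ vertices.*

*Proof.* If $a_i<5t$, let $P_i$ be one marked vertex. It contributes no edges, so we disregard this index. For the other indices, put $q_i=\lfloor a_i/(5t)\rfloor\ge a_i/(10t)$.

**Candidates.** Root $R_i$. Choose a deepest vertex $v$ with at least $q_i$ marked proper descendants. Each child subtree of $v$ has at most $q_i$ marked vertices. We can therefore select child subtrees whose union $D$ has between $q_i$ and $2q_i-1$ marked vertices. Call $R_i[D\cup\{v\}]$ a *fan*, with *body* $D$ and *center* $v$. Delete $D$ and repeat in the remaining tree.

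After fewer than $2t$ deletions, more than $5tq_i-4tq_i\ge q_i$ marked vertices remain. We thus obtain $2t$ fans with disjoint bodies. Keep the $t$ fans with the smallest bodies. Each of these bodies has at most $n/t$ vertices.

**Cells.** Partition each body $D$ into *cells*: the single vertices of $D\cap Z$ and the components of $R_i[D\setminus Z]$. A cell is *inner* if it contains a vertex of $D\cap Z$ or the parent of such a vertex. It is *outer* otherwise. The $t$ fans of $R_i$ have at most $2|Z|$ inner cells in total. An outer cell contains all its descendants in $D$, so deleting outer cells leaves a fan connected.

**Guards.** We give each cell $b$ a set $\Gamma(b)$ of at most $d$ vertices. If $b\subseteq Z$, let $\Gamma(b)=b$. For the other cells, fix a root of the tree decomposition. The nodes whose bags meet $b$ form a subtree, because $b$ is connected in $H-Z$. Let $\Gamma(b)$ be the bag at the top of this subtree. Then

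$$b\cap b'\ne\emptyset\ \Longrightarrow\ b'\cap\Gamma(b)\ne\emptyset\ \text{ or }\ b\cap\Gamma(b')\ne\emptyset.\tag{5}$$

This is immediate for cells in $Z$. For the others, it holds because one of two intersecting subtrees of a rooted tree contains the top of the other.

**Selection.** Independently for each $i$, choose one of its $t$ fans uniformly, and let $D_i$ be its body. A fixed vertex lies in $D_j$ with probability at most $1/t$. Call a cell $b$ of $R_i$ *threatened* if $\Gamma(b)$ meets $D_j$ for some $j\ne i$. This event has probability at most $rd/t$ and is independent of the choice for $i$. Consider three failures:

1. A chosen center lies in another chosen body. This has probability at most $r^2/t$.
2. A chosen fan has a threatened inner cell. This has probability at most $r\cdot2|Z|\cdot t^{-1}\cdot rd/t$.
3. For some $i$, more than half of the marked vertices of $D_i$ lie in threatened cells. By Markov's inequality, conditional on $D_i$, and a union bound, this has probability at most $2r^2d/t$.

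By (4), these probabilities sum to at most $1/2$. Fix a choice without failures, and obtain $P_i$ by deleting the threatened cells from the chosen fan. Only outer cells are deleted. Thus $P_i$ is connected, and it has at least $q_i/2\ge a_i/(20t)$ marked vertices.

By (5), the remaining bodies are pairwise disjoint, and no center lies in any of them. Direct each edge of each $P_i$ toward its center. In the union, every vertex has outdegree at most one, and following outgoing edges always ends at a center. An undirected cycle would have to be directed, which is impossible. □

### 3.3 Construction of the Priors

Algorithm 1 divides the demands into $C+1$ groups by budget. Separation fits the first group into a forest so small that the last group can afford to pass through it. These two groups can then share a tree.

**Algorithm 1: Construction of $C$ Tree Priors**

1. Compute the demands, and set $s=\lceil n^{1/(2C+2)}\rceil$.
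2. Put a demand in group 0 if $K\le s^2$, and in group $C$ if $K>s^{2C}$. Otherwise put it in the group $c$ with $s^{2c}<K\le s^{2c+2}$.
3. Use Lemma 4, as specified below, to build a forest $F$ for group 0.
4. In each group $c\ge1$, trim the witnesses with budget $K>s^{2c+1}$ to at most $s^{2c+1}$ normal vertices.
5. Build $T_c$ by stacking the witnesses of group $c$ in nondecreasing order of level. Start from $F$ if $c=C$, and from the empty forest otherwise.

**Theorem 2 (Upper Bound).** *For all $n\ge2$ and $C,w\ge1$,*

$$\Lambda_C(n,w)=O\big(\min\{w,\,n^{1/(2C+2)}\}\log^4n\big).$$

*In expected polynomial time, one can compute $C$ trees of loss $O(n^{1/(2C+2)}\log^5n)$ and, given a tree decomposition of width $w$, one tree of loss $O(w\log^5n)$.*

*Proof.* **Treewidth.** Take a spanning tree of each witness, and mark the vertices that are abnormal at its level. Apply Lemma 4 with $H=G$, $Z=\emptyset$, $d=w+1$ and $t=12\ell^4d$. Each $P_i$ respects its budget, since it lies inside its witness. A spanning tree containing their union serves all demands within $20t$. Lemma 3 gives the bound in $w$.

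For the bound in $n$, we analyze Algorithm 1.

**Group 0.** Let $M$ be a minimum spanning tree of $G$ for the edge weights $\max\{p(u),p(v)\}$. By Kruskal's algorithm, the abnormal vertices at any level induce the same components in $M$ as in $G$.

Let $Z$ consist of the normal vertices of the witnesses in group 0, each witness being read at its own level. Then $|Z|\le\ell^2s^2$. Form $H$ by adding to $M$ all edges of $G$ incident to $Z$. The graph $H-Z$ is a forest, so we may take $d=2$.

Enlarge each witness by all abnormal components of $G$, at its level, that it meets. This adds no normal vertices. The enlarged set is connected in $H$: an edge of the witness either meets $Z$ or lies within one of these components, which is connected in $M$.

Take spanning trees of the enlarged sets in $H$, marked as before. The value $t=24\ell^4s$ satisfies (4). Lemma 4 gives a forest $F$ such that every spanning tree containing $F$ serves group 0 within $480\ell^4s$. Since $n\le s^{2C+2}$ and $s\ge2$,

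$$|V(F)|\le\ell^2(1+n/t)\le\ell^2s^{2C+1}.\tag{6}$$

**Group $c\ge1$.** Put $B=s^{2c+1}$ and consider a demand $(\alpha,K,a)$ in this group. We have $K>B/s$. Its witness has at most $sB$ normal vertices; for $c=C$, this follows from $n\le sB$. Step 4 therefore loses a factor of at most $2s$ if $K>B$, and nothing otherwise.

After Step 4, each witness in the group has at most $B$ normal vertices at its own level, and hence at every higher level. By the stacking order and (6), our witness lies in a subtree of $T_c$ with at most $2\ell^2B$ normal vertices at level $\alpha$.

Trimming this subtree to budget $K$ loses a factor of at most $\lceil4\ell^2B/K\rceil$. This is at most $4\ell^2$ if $K>B$, and at most $4\ell^2s$ otherwise. In both cases the demand is served within $8\ell^2s$. Lemma 3 now gives loss $O(\gamma\ell^4s)$.

**Running time.** The unrooted budgeted node-weighted Steiner tree problem has a polynomial-time $O(\log n)$-approximation with no budget violation [4, Theorem 4]. Give abnormal vertices prize 1 and cost 0, and normal vertices prize 0 and cost 1. This supplies the sets $S_\alpha^K$ with $\gamma=O(\log n)$. The selection in Lemma 4 succeeds with probability at least $1/2$, and success can be checked. All other steps take polynomial time. □

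## 4 Performance Loss in the Worst Case

### 4.1 Instance Design

Fix $C$. An *$(r,h,g)$-system* is a connected multigraph that is the edge-disjoint union of $r\ge2$ paths $Q_0,\dots,Q_{r-1}$, each with $h\ge2$ vertices, and has the following property. For any $C$ forests in it, some $Q_j$ has no subpath on $g$ vertices contained in any one of the forests. We call such a path *broken*.

**Lemma 5.**

*1) For each $t\ge2$, there is a planar $(C+1,Ct^2,3Ct)$-system of maximum degree at most four whose subdivisions have treewidth $O(Ct)$.*

*2) For each $r\ge2$, there is an $(r,r+1,C+2)$-system whose subdivisions have treewidth at most two.*

*Proof.* 1) Draw $C+1$ families of $t$ parallel lines, with distinct directions and no three lines concurrent. The vertices are the crossings, and edges join consecutive crossings on a line. Each line has $Ct$ vertices.

Turn each family into a path by joining consecutive lines alternately at one end and the other. Far from the crossings, the strips occupied by different families are disjoint, so these joins can be drawn without new crossings.

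A subpath on $3Ct$ vertices contains two whole lines. Two lines from each of two families contain the boundary of a parallelogram. Hence a forest contains such a subpath for at most one family, and $C$ forests leave some path broken.

A planar graph on $O(C^2t^2)$ vertices has treewidth $O(Ct)$, by the separator theorem [12]. Subdivision does not raise the treewidth above the larger of its old value and two.

2) Let all $r$ paths visit the same $r+1$ vertices in the same order, using parallel edges. All subdivisions are series-parallel. Any $C$ forests have at most $Cr$ edges in total, so some path has at most $C$ edges in their union. □

Our instances are subdivisions of systems. We call the original vertices *hubs*, and the new vertices on one edge a *segment*. A spanning tree $T$ of the subdivision determines a forest of the system, formed by the edges whose entire subdivisions lie in $T$. If $S$ is connected in $T$ and contains a hub, then its hubs form a subtree of this forest. We say that $S$ *crosses* the segments of that subtree.

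### 4.2 Results: Budget Subproblems

**Lemma 6.** *Every $(r,h,g)$-system has a subdivision with at most $r(2h)^r$ vertices, and p-values with $r$ levels, for which any $C$ spanning trees have loss at least $(h-1)/g$.*

*Proof.* Put $u=2h$, $L=u^{r-1}$ and $K_j=u^j-1$. Choose levels $\alpha_{max}\ge\alpha_0>\dots>\alpha_{r-1}>0$. Give all hubs the p-value $\alpha_{r-1}$.

Each segment of $Q_j$ has a *core* of $L$ vertices with p-value $\alpha_j$. If $j\ge1$, the core is flanked on each side by $u^{j-1}$ vertices with p-value 1. Since $1+L+2u^{r-2}\le2L$, there are at most $2rhL=ru^r$ vertices.

At level $\alpha_j$, the subdivided $Q_j$ has no normal vertices if $j=0$, and $2(h-1)u^{j-1}\le K_j$ otherwise. Thus

$$f_G(\alpha_j,K_j)\ge(h-1)(L+1).$$

Given $C$ trees, choose a broken path $Q_j$. Let $S$ be feasible for $(\alpha_j,K_j)$ in one of the trees. If $S$ has no hub, then $N_{\alpha_j}(S)\le L$.

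Suppose that $S$ has a hub. For $i<j$, a segment of $Q_i$ is entirely normal and has more than $K_j$ vertices. For $i>j$, each flank of a segment of $Q_i$ has at least $u^j>K_j$ normal vertices. In both cases, $S$ neither crosses the segment nor collects an abnormal vertex from it.

The hubs of $S$ therefore form a subpath of $Q_j$ in the forest. There are fewer than $g$ of them, and they touch at most $g$ segments of $Q_j$. Hence $N_{\alpha_j}(S)\le g(L+1)$. □

**Theorem 3 (Lower Bound).** *For all $n\ge2$ and $C,w\ge1$,*

$$\Lambda_C(n,w)=\Omega\big(\min\{w/C,\ n^{1/(2C+2)}/\sqrt C\}\big).$$

*This holds even for planar graphs of maximum degree at most four with at most $C+1$ levels. Without the restrictions on degree and levels, we also have $\Lambda_C(n,2)=\Omega(\log n/(C\log\log n))$ as $n\to\infty$.*

*Proof.* Apply Lemma 6 to the first system of Lemma 5. The instance has at most $(4Ct^2)^{C+1}$ vertices and treewidth at most $c_0Ct$, for an absolute constant $c_0$. Its loss is at least $(Ct^2-1)/(3Ct)\ge t/4$. Take

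$$t=\Big\lfloor\min\Big\{\frac{w}{c_0C},\ \frac{n^{1/(2C+2)}}{2\sqrt C}\Big\}\Big\rfloor.$$

If $t<2$, the trivial bound of 1 suffices.

The second system gives loss at least $r/(C+2)$ with at most $r(2r+2)^r$ vertices. We may take $r=\Theta(\log n/\log\log n)$. □

**Corollary 1 (Price of Tree Priors).** *Let $m=\min\{w,n^{1/(2C+2)}\}$. With absolute implied constants,*

$$\Omega(m/\log n)\le\Lambda_C(n,w)\le O(m\log^4n).$$

*For fixed $C$, the price restricted to a minor-closed class is either $O(\log^4n)$, with a constant depending on the class, or $\Omega(n^{1/(2C+2)})$.*

*Proof.* The first statement follows from Theorems 2 and 3, since $m\le\sqrt2$ when $C>\log_2n$. A minor-closed class either contains all planar graphs or has bounded treewidth [13]. □

The last statement of Theorem 3 shows that a factor growing with $n$ is necessary in the upper bound, even at treewidth two.

### 4.3 Results: BJ and HC Scores

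A guarantee for (1) does not directly bound the scores (3). For one fixed score and cutoff, a tree containing an optimal set loses nothing. We therefore consider trees that are reused as the cutoff varies.

Fix either score in (3). Let $\Phi_H(\beta)$ be its maximum over $\alpha\le\beta$ and sets connected in $H$. At fixed counts, both scores are nonincreasing in $\alpha$, so only p-values need to be tried. The *score loss* of $C$ trees is the least $\lambda\ge1$ such that

$$\max_c\Phi_{T_c}(\beta)\ge\Phi_G(\beta)/\lambda\quad\text{for all }0<\beta\le0.15.$$

**Theorem 4.** *For either the BJ score or the squared HC score, every instance has $C$ spanning trees of score loss at most $n^{1/(C+1)}$. For each fixed $C$, there are arbitrarily large planar instances of maximum degree at most four on which any $C$ spanning trees have score loss $\Omega(n^{1/(C+3)})$.*

*Proof.* **Upper bound.** Let $p_0$ be the smallest p-value. All scores vanish for $\beta<p_0$, so assume $p_0\le0.15$. Let $\sigma$ be the score of one abnormal vertex at level $p_0$. For $\beta\ge p_0$, every tree scores at least $\sigma$. Also $\Phi_G(\beta)\le n\sigma$, because $\varphi_{BJ}\le N\log(1/\alpha)$ and $\varphi_{HC}^2\le N(1-\alpha)/\alpha$.

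For $c=1,\dots,C$, consider the least cutoff at which $\Phi_G$ reaches $\sigma n^{c/(C+1)}$, if it does. Choose $T_c$ so that an optimal set for this cutoff is connected in it. At every cutoff, the best tree is then within $n^{1/(C+1)}$ of the graph.

**Instance.** Implied constants may now depend on $C$. Use the first system of Lemma 5, with $h=Ct^2$ and $g=3Ct$. For $0\le j\le C$, put

$$\eta=\frac1{10(C+1)},\quad \alpha_j=(j+1)\eta,\quad L=t^{C+1},\quad \delta_j=\frac{\eta}{12C}\,t^{(j-C)/2-1}.$$

For large $t$,

$$\delta_jL\ge4,\qquad 2\delta_jg\le\eta/2,\qquad \delta_j^2L=\Theta(t^{j-1}).\tag{7}$$

Every segment has $L$ vertices, so $n=\Theta(t^{C+3})$. The $x$-th vertex of a segment of $Q_j$ has p-value $\alpha_j$ if

$$\lfloor x(\alpha_j+\delta_j)\rfloor>\lfloor(x-1)(\alpha_j+\delta_j)\rfloor.$$

All other vertices have p-value 1.

Define the excess $X_j(S)=N_{\alpha_j}(S)-\alpha_jN(S)$. The standard inequalities

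$$2(\rho-\alpha)^2\le\mathrm{KL}(\rho,\alpha)\le\frac{(\rho-\alpha)^2}{\alpha(1-\alpha)}$$

show that both scores at level $\alpha_j$ are $\Theta(X_j^2/N)$ when $X_j>0$. We only need to consider such sets.

An interval of $x$ vertices in a segment of $Q_j$ has excess within 1 of $\delta_jx$. In a segment of any other path, its excess $X_j$ is at most $1-\eta x/2$. Hubs have negative excess. The whole subdivided $Q_j$ has excess at least $(h-1)(\delta_jL-2)$ and size at most $h(L+1)$. By (7),

$$\Phi_G(\alpha_j)=\Omega(\delta_j^2hL)=\Omega(t^{j+1}).\tag{8}$$

**Scores in trees.** Let $S$ be connected in a spanning tree, with $y$ hubs and $N$ vertices. Its other vertices split into at most $\max\{1,4y\}$ intervals, and $N\ge(y-1)L$. For every $i$, (7) gives

$$X_i(S)\le\delta_iN+4+4N/L\le2\delta_iN+4.\tag{9}$$

Its score at level $\alpha_i$ is therefore $O(\delta_i^2n+1)=O(t^{i+1})$.

Given $C$ trees, choose a broken path $Q_j$ and the cutoff $\beta=\alpha_j$. The levels below $\alpha_j$ contribute $O(t^j)$. It remains to bound the score at $\alpha_j$ of a set $S$ connected in one of these trees.

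Suppose that $S$ has a hub and crosses $z$ segments outside $Q_j$. Removing these segments divides its hubs into $z+1$ subpaths of $Q_j$, each with fewer than $g$ hubs. Thus $S$ has at most $(z+1)g$ hubs, and at most $(z+1)gL$ vertices in segments of $Q_j$. By (7),

$$X_j(S)\le(z+1)(\delta_jgL+4g)-z\eta L/2\le2\delta_jgL.\tag{10}$$

The last bound also holds if $S$ has no hub.

If $\delta_jN\le4$, then (9) gives $X_j\le12$, and the score is $O(1)$. Otherwise $X_j\le3\delta_jN$, and (10) gives $X_j^2/N\le6\delta_j^2gL=O(t^j)$. All $C$ trees therefore score $O(t^j)$ at this cutoff. By (8), their score loss is $\Omega(t)=\Omega(n^{1/(C+3)})$. □

### 4.4 Case Study: The Steiner Tree Prior

The best-performing prior in the experiments of [1] connects all abnormal vertices using as few normal vertices as possible. Even when computed exactly, it can have linear loss in (2) on an instance with one level.

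For $k\ge3$, take a path $x_1y_1x_2\cdots y_{k-1}x_k$. Attach a leaf $z_i$ to each $y_i$, and add a vertex $v$ adjacent to every $x_i$. Give the $x_i$ and $z_i$ the p-value $\alpha_{max}$, and all other vertices the p-value 1.

Every Steiner tree needs all the $y_i$, and these suffice. The unique optimal one omits $v$, and any spanning tree $T$ extending it has $v$ as a leaf. Hence $f_T(\alpha_{max},1)=3$, while $f_G(\alpha_{max},1)=k$. Since $n=3k-1$, the loss exceeds $n/9$. The tree of Theorem 1 has loss at most 8 on the same instance.

## 5 Conclusion and Future Work

Up to logarithmic factors, the worst-case price of solving all budget subproblems on $C$ spanning trees is $\min\{w,n^{1/(2C+2)}\}$. Treewidth thus controls the quality of the best tree prior, as suggested in [1], while planarity and bounded degree do not improve the exponent. The polynomial loss appears as soon as there are more significance levels than trees.

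These bounds are asymptotic and concern worst-case p-values. The exact logarithmic factors in Corollary 1 remain open, as does the gap between the exponents in Theorem 4. Another question is the price when the p-values are random and contain a planted anomaly.
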